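# Risk-Averse Stochastic Optimal Control: the best distribution-free statistical upper bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guigues, Shapiro and Cheng bound the nested risk of a policy by the mean of a statistic computed along one scenario. Their statistic has free parameters, and it is valid for every distribution of the data. We ask how small a bound with this property can be. The answer is the largest nested risk that the same policy can have when information about future data is released early. For continuous data, no distribution-free confidence bound does better, whatever the sample size. For the Average Value-at-Risk the optimum has a closed form, and their recursion attains it with monotone thresholds. For mean-AV@R and Kullback-Leibler risk measures no tuning of their recursion is optimal in general, and we construct recursions that are. For long horizons we compute the limits of both the best bound and the best tuning. Each depends on the risk measure through a single number.

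**Key Words:** stochastic optimal control, SDDP, nested risk measures, statistical upper bounds, enlargement of filtration, risk-sensitive control.

**AMS subject classifications:** 90C15, 90C39, 91G70, 62G15.

## 1 Introduction

The Stochastic Dual Dynamic Programming (SDDP) method [15] produces a policy and a lower bound on the optimal value of a multistage problem. In the risk-neutral case, simulating the policy gives a statistical upper bound. With nested risk measures this step is much harder. Deterministic bounds were obtained from inner approximations [16] and from duality [3]. Sampling estimators were proposed in [12] and [4]; the second can be optimistic before convergence.

Guigues, Shapiro and Cheng [6] gave a simple construction for Stochastic Optimal Control (SOC) problems with risk measures of the form $\inf_\theta \mathbb E[\Psi(\cdot,\theta)]$. They compose the generating function $\Psi$ backward along a scenario, with non-anticipative parameters $\theta_t$. By Jensen's inequality, the mean of the result is at least the nested risk. The inequality can be strict [6, 14]. To our knowledge, neither the best parameters nor the part of the gap that cannot be avoided have been determined.

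The validity proof in [6] uses nothing about the distribution of the data. The reference distribution serves only to choose the parameters. Hence the bound can also be evaluated on historical or out-of-sample paths, where stagewise independence may fail. This leads to the question of the present paper: *what is the best bound with this property, and does the recursion of [6] attain it?* We obtain the following answers.

- The best bound equals the supremum of the nested risk over all enlargements of the filtration (Proposition 3.1). For continuous data this is also the limit of what any number of independent paths can certify (Proposition 3.2).
- For mean-AV@R, AV@R and Kullback-Leibler (KL) risk measures we give explicit families of statistics. Every valid statistic dominates a member of the family on every scenario, up to an arbitrarily small constant in the KL case (Propositions 4.1–4.3).
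- For stable stationary systems, the best bound per stage converges to a KL-robust cost whose radius is the largest entropy in the dual set of the risk measure. The best tuning of [6] converges to the same expression, with the largest log-density as radius (Proposition 5.1). For the KL risk measure this is the worst-case cost, however small the risk aversion.

The closest earlier inequality is that of Xin and Shapiro [18, Proposition 4.2], which bounds the $T$-fold nested $\mathsf{AV@R}_\alpha$ by the static $\mathsf{AV@R}_{\alpha^T}$. Formula (4.4) below refines it. Other comparisons of static and nested measures appear in [8], and concavity in the distribution is discussed in [17]. The dependence of recursive criteria on the timing of information goes back to Kreps and Porteus [13]; see [11] for risk measures. We borrow the link between concave majorants and the splitting of distributions from information design [10], and a resampling argument from distribution-free inference [2].

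Section 2 recalls the risk measures. Section 3 characterizes the best bound, and Section 4 computes it. Section 5 treats long horizons and an example. The proof for continuous data is in the Appendix.

We write $\xi_{[t]}=(\xi_1,\dots,\xi_t)$ and $[z]_+=\max\{z,0\}$, and $\delta_y$ is the Dirac measure at $y$. A parameter of stage $t$ is *non-anticipative* if it is a function of $\xi_{[t-1]}$. A random variable, or its law, is *simple* if it has finitely many values.

## 2 Preliminaries on risk measures

For bounded random variables $Y$ let
$$
\mathcal R(Y):=\inf_{\theta\in\Theta}\mathbb E[\Psi(Y,\theta)]. \tag{2.1}
$$
The following assumption is in force throughout.

**(A)** The set $\Theta$ is nonempty and convex. The function $\Psi$ is real valued, convex in $(z,\theta)$ and nondecreasing in $z$. The functional $\mathcal R$ is real valued, translation equivariant and positively homogeneous.

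Thus $\mathcal R$ is coherent, and $\inf_\theta\Psi(z,\theta)=z$. It depends only on the law $\nu$ of $Y$, and $\nu\mapsto\mathcal R(\nu)$ is concave. Jensen's inequality gives $\mathcal R(\mathbb E[Y|\mathcal G])\le\mathcal R(Y)$. We write $\mathcal R(Y|\mathcal G)$ for $\mathcal R$ applied to the conditional law.

Let $\mathfrak A$ be the set of simple $\zeta\ge0$ with mean one such that
$$
\mathbb E[\zeta Y]\le\mathcal R(Y) \tag{2.2}
$$
for all functions $Y$ of $\zeta$. Membership depends only on the law of $\zeta$. By conditioning on $\zeta$, (2.2) extends to all bounded $Y$. If $Y$ is simple, equality holds for some $\zeta\in\mathfrak A$ which is a function of $Y$: take a subgradient of $\mathcal R$ on the finite-dimensional space of functions of $Y$. Define
$$
D_1:=\sup_{\zeta\in\mathfrak A}\mathbb E[\zeta\ln\zeta],\qquad D_\infty:=\sup_{\zeta\in\mathfrak A}\ln\max\zeta .
$$
Then $D_1\le D_\infty\le+\infty$, and $D_1>0$ unless $\mathcal R$ is the expectation.

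**Example 2.1 (mean-AV@R).** Let $\mathcal R=(1-\kappa)\mathbb E+\kappa\,\mathsf{AV@R}_\alpha$ with $\kappa\in(0,1]$ and $\alpha\in(0,1)$. Put $a=1-\kappa$ and $b=a+\kappa/\alpha$. Then
$$
\Psi(z,\theta)=\theta+\max\{a(z-\theta),\,b(z-\theta)\},
$$
and the infimum in (2.1) is attained at a quantile of $Y$. The set $\mathfrak A$ is given by $a\le\zeta\le b$. Hence $D_1=(1-\alpha)a\ln a+\alpha b\ln b$ and $D_\infty=\ln b$. $\square$

**Example 2.2 (KL divergence).** For $\epsilon>0$ let (see [1])
$$
\mathcal K_\epsilon(Y):=\inf_{\lambda>0}\big\{\lambda\epsilon+\lambda\ln\mathbb E e^{Y/\lambda}\big\}
=\max\big\{\mathbb E[\zeta Y]:\zeta\ge0,\ \mathbb E\zeta=1,\ \mathbb E[\zeta\ln\zeta]\le\epsilon\big\}.
$$
A generating function is $\Psi(z,(w,\lambda))=w+\lambda(e^{\epsilon+(z-w)/\lambda}-1)$. Here $D_1=\epsilon$ and $D_\infty=+\infty$. We set $\mathcal K_\infty(Y):=\max Y$ for simple $Y$. $\square$

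The case of equality in (2.2) shows that, for simple $Y$,
$$
\mathcal R(Y)\le\mathcal K_{D_1}(Y),\qquad\text{and}\qquad \mathcal R(Y)\le\mathsf{AV@R}_{\exp(-D_\infty)}(Y)\ \text{ if } D_\infty<\infty. \tag{2.3}
$$

We use the following form of the **minimax theorem** [5]. Let $X\subset\mathbb R^n$ be compact and convex, and let $\mathcal N$ be a convex set, both nonempty. If $L:X\times\mathcal N\to\mathbb R$ is continuous and convex in its first argument and concave in its second, then $\min_X\sup_{\mathcal N}L=\sup_{\mathcal N}\min_XL$.

## 3 Risk-averse Stochastic Optimal Control

### 3.1 Setting

Consider a system $x_{t+1}=F_t(x_t,u_t,\xi_t)$, $t=1,\dots,T$, and fix a policy, for instance one produced by SDDP. The stage costs are then functions $c_t=c_t(\xi_{[t]})$, with the final cost included in $c_T$. Put $Z_t=c_1+\dots+c_t$, $Z_0=0$ and $Z=Z_T$. Except in Section 3.3, we assume the following.

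**(B)** Each $\xi_t$ takes values in a finite set $\Xi_t$. The reference distribution $P$ gives positive probability to every scenario in $\Omega=\Xi_1\times\dots\times\Xi_T$.

A *model* $M$ is a simple process $(\xi_t,s_t)_{t\le T}$ with $\xi_t\in\Xi_t$ and an arbitrary joint law. The *signal* $s_t$ represents whatever else is observed at stage $t$, such as a forecast or the digits lost in discretizing the data. The policy ignores the signals. Let $\mathcal G_t=\sigma(\xi_{[t]},s_{[t]})$, with $\mathcal G_0$ trivial. The nested risk in the model is $\mathfrak R^M:=W_1$, where
$$
W_{T+1}=Z,\qquad W_t=\mathcal R(W_{t+1}|\mathcal G_{t-1}). \tag{3.1}
$$
The value $\mathfrak R$ of the policy corresponds to the law $P$ and no signals. Define
$$
\mathfrak R^*:=\sup\{\mathfrak R^M:\ \xi_{[T]}\text{ has law }P\text{ in }M\}.
$$
In this supremum the policy and the law of its costs are fixed. Only the timing of information varies.

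For non-anticipative $\theta_t\in\Theta$, the statistic of [6] is $\mathfrak v_1$, where
$$
\mathfrak v_{T+1}=0,\qquad \mathfrak v_t=\Psi(c_t+\mathfrak v_{t+1},\theta_t). \tag{3.2}
$$
Its best tuning gives the number $\mathfrak B:=\inf_\theta\mathbb E_P[\mathfrak v_1]$. With $\psi_t(z):=Z_{t-1}+\Psi(z-Z_{t-1},\theta_t)$ and $X_t:=Z_{t-1}+\mathfrak v_t$, recursion (3.2) reads
$$
X_{T+1}=Z,\qquad X_t=\psi_t(X_{t+1}),\qquad \mathfrak v_1=X_1. \tag{3.3}
$$

### 3.2 Path bounds and early information

We call $G:\Omega\to\mathbb R$ a *path bound* if $\mathbb E^M[G]\ge\mathfrak R^M$ for every model $M$. It may be designed with full knowledge of $P$.

Let $I=[\min Z,\max Z]$. For $f,g:I\to\mathbb R\cup\{+\infty\}$, write $g\in\mathcal S(f)$ if
$$
\mathbb E[g(Y)]\ge f(\mathcal R(Y))\quad\text{for all simple $Y$ with values in } I.
$$
Taking $Y$ constant shows that $g\ge f$. A *chain* is a sequence of functions with $f_0(z)=z$ and $f_t\in\mathcal S(f_{t-1})$ along every scenario, where $f_t=f_t(\cdot\,;\xi_{[t-1]})$.

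**Proposition 3.1.** *(i) The minimum of $\mathbb E_P[G]$ over path bounds is attained and equals $\mathfrak R^*$.*

*(ii) A function $G$ is a path bound if and only if $G\ge f_T(Z)$ on $\Omega$ for some chain.*

**Proof.** (i) Clearly $\mathbb E_P[G]\ge\mathfrak R^*$. Define $\mathfrak R^*_Q$ as $\mathfrak R^*$, with a law $Q$ on $\Omega$ in place of $P$. Given two models, choose one of them by a coin toss and append the outcome to $s_1$. The law of $W_2$ in the new model is the mixture of its laws in the two models. Since $\mathcal R$ is concave in the law, $Q\mapsto\mathfrak R^*_Q$ is concave. It is finite, and $P$ lies in the relative interior of the simplex. Hence it has an affine majorant $Q\mapsto\mathbb E_Q[G]$ which is exact at $P$. This $G$ is the required path bound.

(ii) For a chain and any model, $\mathbb E^M[f_t(W_{t+1})|\mathcal G_{t-1}]\ge f_{t-1}(W_t)$. Therefore $\mathbb E^M[f_T(Z)]\ge W_1$.

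Conversely, let $G$ be a path bound, and fix a history $h=\xi_{[t-1]}$. Consider all pairs formed by a point $\xi_t\in\Xi_t$ and a model for stages $t+1,\dots,T$ started from $(h,\xi_t)$. Let $f_t(z;h)$ be the infimum of the expectation of $G$ over the pairs for which the nested risk of $Z$, over these remaining stages, is at least $z$. The infimum of the empty set is $+\infty$. For $t=T$ no stage remains, so $f_T(Z)\le G$.

Let $Y$ take values $y_i$ with probabilities $p_i>0$. We may assume that all $f_t(y_i;h)$ are finite. Choose a nearly optimal pair $(\xi_t^i,M^i)$ for each $y_i$. Starting from $h$, draw $i$ with probability $p_i$, reveal $\xi_t=\xi_t^i$ and $s_t=i$, and continue with $M^i$. This model has nested risk at least $\mathcal R(Y)$, and its expectation of $G$ is arbitrarily close to $\mathbb E f_t(Y;h)$. That expectation is at least $f_{t-1}(\mathcal R(Y))$. For $t\ge2$ this follows from the definition of $f_{t-1}$, and for $t=1$ from the validity of $G$. $\square$

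The functions $f_t=\psi_1\circ\dots\circ\psi_t$ are convex and nondecreasing, and they form a chain by Jensen's inequality and (2.1). This is the argument of [6]. Consequently $\mathfrak v_1$ is a path bound, and
$$
\mathfrak R\le\mathfrak R^*\le\mathfrak B. \tag{3.4}
$$
Every path bound incurs the gap $\mathfrak R^*-\mathfrak R$. The gap $\mathfrak B-\mathfrak R^*$ is due to the form of recursion (3.2).

### 3.3 Continuous data

When the data are continuous, validity in the presence of signals need not be postulated, because the data can carry the signals. Let $P=P_1\times\dots\times P_T$ with nonatomic laws $P_t$ on $\mathbb R^{d_t}$, and let $Z$ be bounded and Borel. For any law $Q$ of the data, let $\mathfrak R_Q(Z)$ be the nested risk for the filtration generated by the data alone.

Choose uniformly bounded functions $Z^n$ with $\mathbb E_P|Z^n-Z|\to0$, each depending on $\xi_t$ only through a finite partition into cells of positive probability. Let $\mathfrak R^*(Z^n)$ be the quantity of Section 3.1 for the process of cells.

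**Proposition 3.2.** *The limit $\mathfrak R^*(Z):=\lim_n\mathfrak R^*(Z^n)$ exists and has the following properties.*

*(i) It is the infimum of $\mathbb E_P[G]$ over bounded Borel $G$ with $\mathbb E_Q[G]\ge\mathfrak R_Q(Z)$ for all $Q$.*

*(ii) Let $U$ be a Borel function of $S$ independent paths, and let $\beta\in(0,1)$. If $Q^S\{U\ge\mathfrak R_Q(Z)\}\ge1-\beta$ for all $Q$, then*
$$
P^S\{U\ge\mathfrak R^*(Z)\}\ge1-\beta .
$$

The proof is in the Appendix. Part (ii) is sharp. For $G$ as in (i), the sample mean of $G$ plus $(\sup G-\inf G)\sqrt{\ln(1/\beta)/(2S)}$ is a valid $U$ by Hoeffding's inequality, and it converges to $\mathbb E_P[G]$.

## 4 Optimal statistical upper bounds

### 4.1 Mean-AV@R

Consider Example 2.1. We let the parameter of stage $t$ depend also on a counter $k$, which records how often the slope $b$ has been used before. For non-anticipative $\theta_{t,k}$, set $\mathfrak w_{T+1,k}=0$ and, for $0\le k\le t-1$,
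$$
\mathfrak w_{t,k}=\theta_{t,k}+\max\big\{a\,(c_t+\mathfrak w_{t+1,k}-\theta_{t,k}),\ \ b\,(c_t+\mathfrak w_{t+1,k+1}-\theta_{t,k})\big\}. \tag{4.1}
$$
Given the parameters, this takes $O(T^2)$ operations per scenario. If they do not depend on $k$, it reduces to (3.2). A similar binomial structure appears in the composition theorem of differential privacy [9].

**Proposition 4.1.** *For mean-AV@R, $G$ is a path bound if and only if $G\ge\mathfrak w_{1,0}$ on $\Omega$ for some non-anticipative $\theta_{t,k}$. In particular, $\mathfrak R^*=\min_\theta\mathbb E_P[\mathfrak w_{1,0}]$.*

**Proof.** We first show that, for an affine nondecreasing function $\ell$,
$$
g\in\mathcal S(\ell)\quad\Longleftrightarrow\quad g\ge\ell\circ\Psi(\cdot,\tau)\ \text{on $I$ for some }\tau. \tag{4.2}
$$
Sufficiency follows from (2.1). For necessity we may assume that $g$ is finite somewhere. For every simple law $\nu$ on $\{g<\infty\}$,
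$$
\min_{\tau\in I}\mathbb E_\nu\big[\ell(\Psi(Y,\tau))-g(Y)\big]=\ell(\mathcal R(\nu))-\mathbb E_\nu g\le0 .
$$
By the minimax theorem one $\tau$ works for all $\nu$, and in particular for all Dirac measures. This proves (4.2).

Put $\tau_{t,k}=Z_{t-1}+\theta_{t,k}$. Attach affine functions to words in the letters $a,b$, starting with the identity for the empty word. If $\sigma$ has length $t-1$ and contains $k$ letters $b$, set
$$
\ell_{\sigma\zeta}(z)=\ell_\sigma\big(\tau_{t,k}+\zeta(z-\tau_{t,k})\big),\qquad\zeta\in\{a,b\}.
$$
Let $f_t$ be the maximum of $\ell_\sigma$ over words of length $t$. Expanding (4.1) gives $\mathfrak w_{1,0}=f_T(Z)$. All words of length $t$ with $k$ letters $b$ have the same slope $a^{t-k}b^k$, so their maximum $\ell_{t,k}$ is affine. Moreover,
$$
f_{t-1}=\max_k\ell_{t-1,k},\qquad f_t=\max_k\,\ell_{t-1,k}\circ\Psi(\cdot,\tau_{t,k}).
$$
By (4.2), $(f_t)$ is a chain.

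Conversely, let $G\ge g_T(Z)$ for a chain $(g_t)$. Suppose that the parameters before stage $t$ have been chosen with $f_{t-1}\le g_{t-1}$. Then $g_t\in\mathcal S(\ell_{t-1,k})$ for each $k$. By (4.2) there are non-anticipative $\tau_{t,k}$ with $f_t\le g_t$. Induction gives $\mathfrak w_{1,0}\le G$. $\square$

### 4.2 Average Value-at-Risk

For $\kappa=1$ the counter is not needed. Call $\tau_t=Z_{t-1}+\theta_t$ the *thresholds* of (3.2). If $\tau_1\le\dots\le\tau_T$, then (3.3) gives
$$
\mathfrak v_1=\tau_1+\sum_{t=1}^{T-1}\alpha^{-t}(\tau_{t+1}-\tau_t)+\alpha^{-T}[Z-\tau_T]_+ . \tag{4.3}
$$

**Proposition 4.2.** *For $\mathcal R=\mathsf{AV@R}_\alpha$, every path bound dominates a statistic (4.3) with nondecreasing thresholds. Moreover,*
$$
\mathfrak B=\mathfrak R^*=\max\big\{\mathbb E_Q[Z]:\ Q(\xi_{[t]})\le\alpha^{-t}P(\xi_{[t]})\ \text{for all $t$ and all }\xi_{[t]}\big\}, \tag{4.4}
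$$
*where $Q$ ranges over the laws on $\Omega$.*

**Proof.** Let $(g_t)$ be a chain. We construct $f_t=f_{t-1}\circ\Psi(\cdot,\tau_t)\le g_t$ of the form $f_t(z)=A_t+\alpha^{-t}[z-\tau_t]_+$. For $t=1$ use (4.2). For $t\ge2$, apply (4.2) to the increasing affine piece of $f_{t-1}$, and note that $g_t\ge g_{t-1}\ge A_{t-1}$. This gives $g_t\ge f_{t-1}\circ\Psi(\cdot,\tau)$ for some $\tau$.

Put $\tau_t=\max\{\tau,\tau_{t-1}\}$. Then
$$
f_{t-1}\circ\Psi(\cdot,\tau_t)\le f_{t-1}\circ\Psi(\cdot,\tau)\quad\text{on }\mathbb R. \tag{4.5}
$$
Indeed, suppose $\tau<\tau_{t-1}$. For $z\le\tau_{t-1}$ the left side equals the minimal value $A_{t-1}$. For $z>\tau_{t-1}$ the function $\Psi(z,\cdot)$ decreases on $(-\infty,z]$. The left side of (4.5) has the required form, which completes the induction.

It follows that $\mathfrak B=\mathfrak R^*$ is the minimal mean of (4.3). Put $y_t=\tau_{t+1}-\tau_t$ for $t<T$, and introduce $y_T\ge[Z-\tau_T]_+$. The minimal mean is the value of the linear program
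$$
\min\Big\{\tau_1+\sum_{t=1}^T\alpha^{-t}\,\mathbb E_P[y_t]:\ \ \tau_1+\sum_{t=1}^Ty_t\ge Z,\ \ y_t=y_t(\xi_{[t]})\ge0\Big\}.
$$
Its dual is (4.4). $\square$

The nested risk $\mathfrak R$ allows the density of $Q$ to grow by a factor of at most $\alpha^{-1}$ at each stage. In (4.4), an allowance not used at one stage may be used later. Keeping only the constraint for $t=T$ gives the bound of [18]. Repeated use of (4.5) also shows that replacing any thresholds by their running maxima never increases $\mathfrak v_1$, on any scenario.

### 4.3 Kullback-Leibler divergence

Consider Example 2.2. Take non-anticipative $w_t\in\mathbb R$ and $\lambda_1\ge\dots\ge\lambda_T>0$, and put $w_{T+1}=Z$. Define
$$
\mathfrak g:=w_1+\sum_{t=1}^T\lambda_t\,\zeta_1\cdots\zeta_{t-1}(\zeta_t-1),\qquad \zeta_t:=e^{\epsilon+(w_{t+1}-w_t)/\lambda_t}. \tag{4.6}
$$
This statistic multiplies exponentials, whereas (3.2) composes them. For any positive non-anticipative multipliers, let
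$$
W^\lambda_{T+1}=Z,\qquad W^\lambda_t=\lambda_t\epsilon+\lambda_t\ln\mathbb E_P\big[e^{W^\lambda_{t+1}/\lambda_t}\,\big|\,\xi_{[t-1]}\big].
$$
By (3.1), $\mathfrak R=\inf_\lambda W_1^\lambda$. The best bound is obtained by requiring the multipliers to be monotone.

**Proposition 4.3.** *For $\mathcal R=\mathcal K_\epsilon$, every statistic (4.6) is a path bound. For every path bound $G$ and $\eta>0$, one of them satisfies $\mathfrak g\le G+\eta$ on $\Omega$. Moreover,*
$$
\mathfrak R^*=\inf\big\{W^\lambda_1:\ \lambda_1\ge\dots\ge\lambda_T>0\text{ on every scenario}\big\}. \tag{4.7}
$$

**Proof.** *Step 1: validity.* Let $f_0(z)=z$ and
$$
f_t(z)=f_{t-1}(w_t)+f_{t-1}'(w_t)\,\lambda_t\big(e^{\epsilon+(z-w_t)/\lambda_t}-1\big).
$$
For $t\ge1$ we have $f_t(z)=A_t+B_te^{z/\lambda_t}$ with $B_t>0$. Also $f_t'(w_{t+1})=\zeta_1\cdots\zeta_t$, and hence $f_T(Z)=\mathfrak g$.

For a simple law $\nu$ put $H_\lambda(\nu)=\lambda\epsilon+\lambda\ln\mathbb E_\nu e^{Y/\lambda}$, and let $H_0(\nu)$ be the largest point of its support. The function $\lambda\mapsto H_\lambda(\nu)$ is convex and continuous on $[0,\infty)$. Set $\lambda_0=\infty$. For $0<\lambda\le\lambda_{t-1}$, the function
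$$
\phi_\lambda(x):=f_{t-1}(\lambda\epsilon+\lambda\ln x)
$$
is concave, and $f_{t-1}(H_\lambda(\nu))=\phi_\lambda(\mathbb E_\nu e^{Y/\lambda})$. It is affine when $t\ge2$ and $\lambda=\lambda_{t-1}$.

The number $f_t(z)$ is the value at $x=e^{z/\lambda_t}$ of the tangent to $\phi_{\lambda_t}$ at the point $e^{w_t/\lambda_t-\epsilon}$. Therefore
$$
\mathbb E_\nu f_t\ge f_{t-1}(H_{\lambda_t}(\nu)),\quad\text{with equality if }w_t=H_{\lambda_t}(\nu). \tag{4.8}
$$
Since $H_{\lambda_t}\ge\mathcal R$, the $f_t$ form a chain. Iterating (4.8) under $P$ gives $\mathbb E_P[\mathfrak g]\ge W_1^\lambda$, with equality for $w_t=W_t^\lambda$. Thus (4.7) will follow from the domination statement and Proposition 3.1(i).

To prove domination, it suffices to show the following. Given $f=f_{t-1}$, $g\in\mathcal S(f)$ and $\eta>0$, there are $\lambda_t\in(0,\lambda_{t-1}]$ and $w_t$ with $f_t\le g+\eta$ on $I$. For a chain $(g_t)$, applying this successively to $g=g_t+(t-1)\eta$ gives $f_T\le g_T+T\eta$. Let $\mathcal N$ be the set of simple laws on $\{g<\infty\}$, which we may assume nonempty.

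*Step 2: splitting.* Put $\bar\lambda=\lambda_{t-1}$ if $t\ge2$, and $\bar\lambda=1+|I|/\epsilon$ if $t=1$. We claim that
$$
\min_{0\le\lambda\le\bar\lambda}f(H_\lambda(\nu))\le\mathbb E_\nu g,\qquad\nu\in\mathcal N. \tag{4.9}
$$
Let $d(\nu)$ be the derivative of $\lambda\mapsto H_\lambda(\nu)$ at $\bar\lambda$. If $d(\nu)\ge0$, the left side of (4.9) equals $f(\mathcal R(\nu))$, and the claim holds. For $t=1$ this is always the case, because $H_{\bar\lambda}(\nu)>\max I\ge H_0(\nu)$.

Suppose that $t\ge2$ and $d(\nu)<0$. We have $d(\delta_y)=\epsilon>0$. By continuity, for each $y$ in the support of $\nu$ there is $r_y\in(0,1)$ such that $\nu_y:=(1-r_y)\nu+r_y\delta_y$ satisfies $d(\nu_y)=0$. Hence $\mathcal R(\nu_y)=H_{\bar\lambda}(\nu_y)$. With probabilities $\pi_y$ proportional to $\nu(y)/r_y$, we have $\nu=\sum_y\pi_y\nu_y$. Since $f(H_{\bar\lambda}(\cdot))$ is affine,
$$
\mathbb E_\nu g=\sum_y\pi_y\mathbb E_{\nu_y}g\ \ge\ \sum_y\pi_yf(H_{\bar\lambda}(\nu_y))=f(H_{\bar\lambda}(\nu)).
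$$
This proves (4.9).

*Step 3: choice of the parameters.* The function $f(H_\lambda(\nu))-\mathbb E_\nu g$ is continuous and convex in $\lambda\in[0,\bar\lambda]$. It is concave in $\nu$, for $\lambda=0$ by passage to the limit. The minimax theorem gives one $\lambda$ for which it is nonpositive on $\mathcal N$. If $\lambda>0$, take $\lambda_t=\lambda$. Otherwise take $\lambda_t>0$ small, and use $H_{\lambda_t}\le H_0+\lambda_t\epsilon$ and $H_0\in I$. In both cases
$$
\phi_{\lambda_t}(\mathbb E_\nu e^{Y/\lambda_t})\le\mathbb E_\nu g+\eta,\qquad\nu\in\mathcal N.
$$
On the compact interval $J=\{e^{z/\lambda_t}:z\in I\}$, the function $\phi_{\lambda_t}$ is the minimum of its tangents. Their slopes $p$ form a compact interval. Their intercepts $\max_{x\in J}\{\phi_{\lambda_t}(x)-px\}$ are continuous and convex in $p$. By the minimax theorem again, the last inequality holds with $\phi_{\lambda_t}$ replaced by a single tangent. This tangent determines $w_t$, and Dirac measures give $f_t\le g+\eta$. $\square$

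In particular, $\mathfrak R^*=\mathfrak R$ whenever the optimal multipliers of the nested problem are nonincreasing along scenarios. For example, if the $\xi_t$ are i.i.d. and $c_t=\gamma^tc(\xi_t)$ with $0<\gamma\le1$, the choice $\lambda_t=\gamma^t\lambda$ shows that $\mathfrak R^*=\mathfrak R$ for every $T$.

**Remark 4.1.** For stagewise independent data and a Markov policy, (4.7) is a dynamic program with one additional scalar state. Namely, $\mathfrak R^*=\mathcal V_1(x_1,\infty)$, where $\mathcal V_{T+1}=0$ and
$$
\mathcal V_t(x_t,\bar\lambda)=\inf_{0<\lambda\le\bar\lambda}\Big\{\lambda\epsilon+\lambda\ln\mathbb E\, e^{(c_t+\mathcal V_{t+1}(x_{t+1},\lambda))/\lambda}\Big\}.
$$
An approximate solution may be used to choose the parameters. This affects the quality of (4.6) but not its validity. $\square$

## 5 Long horizons

### 5.1 Limits of the two bounds

We now let $T$ grow, and write $\mathfrak R_T$, $\mathfrak R^*_T$ and $\mathfrak B_T$. We make the following stability assumption.

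**(C)** The $\xi_t$ are i.i.d. under $P$. There is a constant $K$ such that, for all $m,n$ and all scenarios,
$$
\big|Z_{m+n}(\xi_1,\dots,\xi_{m+n})-Z_m(\xi_1,\dots,\xi_m)-Z_n(\xi_{m+1},\dots,\xi_{m+n})\big|\le K.
$$

This holds, for instance, for a stationary closed-loop system which is a contraction of a bounded state set and has Lipschitz costs.

By (C), the sequence $\lambda\ln\mathbb E e^{Z_m/\lambda}$ is additive in $m$ up to an error $K$. By Fekete's lemma it differs by at most $K$ from $m\Lambda(\lambda)$, where $\Lambda(\lambda)$ is the long-run risk-sensitive cost [7]. In the same way, $\max Z_m$ differs by at most $K$ from $m\bar z$, where $\bar z$ is the long-run worst-case cost. Put
$$
\mathcal E(r):=\inf_{\lambda>0}\{\lambda r+\Lambda(\lambda)\},\qquad\mathcal E(\infty):=\bar z .
$$
Then
$$
|\mathcal K_{mr}(Z_m)-m\mathcal E(r)|\le K. \tag{5.1}
$$
The function $\mathcal E$ is concave and nondecreasing. It equals $\bar z$ for $r\ge\max_\xi\ln(1/P(\xi_1=\xi))$, since the KL ball in (5.1) then contains all Dirac measures. Thus it is continuous on $(0,\infty]$.

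**Proposition 5.1.** *Suppose that (A)–(C) hold and that $\mathcal R$ is not the expectation. Then*
$$
\lim_{T\to\infty}\frac{\mathfrak R^*_T}{T}=\mathcal E(D_1),\qquad\lim_{T\to\infty}\frac{\mathfrak B_T}{T}=\mathcal E(D_\infty).
$$

**Proof.** *Step 1: upper bounds.* Let $\eta>0$. Since $\inf_\theta\Psi(z,\theta)=z$ and $\Psi$ is monotone, we can choose $\theta_T,\dots,\theta_1$ so that $X_t\le\max Z+(T+1-t)\eta$. Hence $\mathfrak R_T^*\le\mathfrak B_T\le\max Z$. This settles the case of an infinite radius.

If $D_1<\infty$, then (2.3) gives $W_t\le\lambda D_1+\lambda\ln\mathbb E[e^{W_{t+1}/\lambda}|\mathcal G_{t-1}]$ in every model. Iterating with a fixed $\lambda$ gives $\mathfrak R^*_T\le\mathcal K_{TD_1}(Z)$.

If $b:=e^{D_\infty}<\infty$, fix $\tau$ and let $g(z)=\tau+b[z-\tau]_+$. By (2.3), $\mathcal R(\nu)\le\mathbb E_\nu g$ for all simple $\nu$. Choose the parameters backward in time. At stage $t$, for each history, apply the minimax theorem to $\mathbb E_\nu[g-\psi_t]$, with $\nu$ in the simplex of laws on the finitely many values of $X_{t+1}$. This gives a non-anticipative $\theta_t$ with $X_t\le g(X_{t+1})+\eta$. Letting $\eta\to0$, we obtain $\mathfrak B_T\le\tau+b^T\mathbb E[Z-\tau]_+$. Therefore
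$$
\mathfrak B_T\le\mathsf{AV@R}_{b^{-T}}(Z)\le\mathcal K_{TD_\infty}(Z).
$$
Both upper bounds now follow from (5.1).

*Step 2: expensive blocks.* Let $D$ stand for $D_1$ or $D_\infty$, and fix $0<r<r'<D$ and $\eta>0$. Choose $n>2K/\eta$. By (5.1), there is a law $q$ for $n$ stages whose relative entropy with respect to $P$ is at most $nr$, and for which $\mathbb E_q Z_n\ge n\mathcal E(r)-K$.

Let $m$ be a large multiple of $n$, and let $A=\{Z_m\ge m(\mathcal E(r)-\eta)\}$. Under the product of $m/n$ copies of $q$, with probability tending to one, $A$ occurs and the likelihood ratio with respect to $P$ is at most $e^{m(r+r')/2}$. This follows from (C) and the law of large numbers. Consequently $P(A)\ge e^{-mr'}$ for large $m$.

Split the stages into $N=\lfloor T/m\rfloor$ blocks of length $m$ and a remainder. Let $A^j$ be the event that the data of block $j$ lie in $A$. We have $|Z_k|\le Ck$ for all $k$, with $C=K+\max|Z_1|$. Hence any law $Q$ with $Q(A^j)\ge1-\eta$ for $j=2,\dots,N$ satisfies
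$$
\mathbb E_Q[Z_T]\ge(N-1)m\big(\mathcal E(r)-(1+2C)\eta\big)-NK-2Cm .
$$
It remains to bound $\mathfrak R_T^*$, respectively $\mathfrak B_T$, from below by $\mathbb E_Q[Z_T]$ for such a $Q$. We then let $T\to\infty$, $m\to\infty$, $\eta\to0$ and $r\uparrow D$, in this order.

*Step 3: the case of $\mathfrak R_T^*$.* Choose $\zeta\in\mathfrak A$ with $\mathbb E[\zeta\ln\zeta]>r'$. For $t\le(N-1)m$ let the signals $s_t=\zeta_t$ be independent copies of $\zeta$, and let $\zeta_t=1$ afterwards. Let $\Pi_j$ be the product of the signals in block $j$, and let $B^j=\{\Pi_j\ge e^{mr'}\}$.

By Markov's inequality, $B^j$ has probability at most $P(A)$. We can therefore couple the signals of block $j$ with the data of block $j+1$ so that $B^j\subset A^{j+1}$. Take these couplings independent for different $j$, and independent of the remaining data. Then the data have law $P$, and $\zeta_t$ is independent of $\mathcal G_{t-1}$.

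By (2.2), $W_t\ge\mathbb E[\zeta_tW_{t+1}|\mathcal G_{t-1}]$. Hence $\mathfrak R^*_T\ge\mathbb E_Q[Z_T]$, where $Q$ has density $\zeta_1\cdots\zeta_T$. Under $Q$, the variable $\ln\Pi_j$ is a sum of $m$ i.i.d. terms with mean $\mathbb E[\zeta\ln\zeta]>r'$. Thus $Q(A^{j+1})\ge Q(B^j)\ge1-\eta$ for large $m$.

*Step 4: the case of $\mathfrak B_T$.* Let $\varphi(u)$ be the risk of a Bernoulli variable with mean $u$. This function is concave and nondecreasing, with $\varphi(0)=0$ and $\varphi(1)=1$. Choose $\zeta\in\mathfrak A$ whose largest value $e^{r''}$ exceeds $e^{r'}$, and let $u_0$ be the probability of that value. By (2.2), $\varphi(u_0)\ge e^{r''}u_0$. Concavity gives, for some $\rho<1$,
$$
\varphi(u)\ge e^{r''}u\quad(u\le u_0),\qquad 1-\varphi(u)\le\rho(1-u)\quad(u\ge u_0).
$$
Starting from $e^{-mr'}$, the iterates of $\varphi$ reach $u_0$ within $\lceil mr'/r''\rceil$ steps. Hence the $m$-th iterate exceeds $1-\eta$ for large $m$.

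Put $Q_0=P$ and $Q_t=\zeta_tQ_{t-1}$, with $\zeta_t$ chosen as follows. For $t$ in block $j<N$, let $\zeta_t\in\mathfrak A$ be a function of $\mathbf 1_{A^{j+1}}$ giving equality in (2.2) for this indicator under $Q_{t-1}$. Otherwise let $\zeta_t=1$. Under every $Q_t$ the blocks are independent. Each stage of block $j$ changes the probability of $A^{j+1}$ from $u$ to $\varphi(u)$. Thus $Q_T(A^{j+1})\ge1-\eta$.

Under $Q_{t-1}$, the variable $\zeta_t$ is independent of $\xi_{[t-1]}$. Apply (2.1) and then (2.2), conditionally on $\xi_{[t-1]}$. For arbitrary non-anticipative parameters this gives
$$
\mathbb E_{Q_{t-1}}[X_t]=\mathbb E_{Q_{t-1}}[\psi_t(X_{t+1})]\ge\mathbb E_{Q_{t-1}}[\zeta_tX_{t+1}]=\mathbb E_{Q_t}[X_{t+1}].
$$
Therefore $\mathbb E_P[\mathfrak v_1]\ge\mathbb E_{Q_T}[Z_T]$. $\square$

### 5.2 Independent costs

Let $c_t=c(\xi_t)$ with i.i.d. data. Then $\mathfrak R_T=T\mathcal R(c)$ and $\mathcal E(r)=\mathcal K_r(c)$. Each of the two gaps in (3.4) singles out one family of risk measures.

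**Proposition 5.2.** *Let $\mathcal R$ satisfy (A) and differ from the expectation. Each relation below is required to hold for all simple i.i.d. costs.*

*(i) $\mathfrak R_T^*-\mathfrak R_T=o(T)$ if and only if $\mathcal R=\mathcal K_\epsilon$ for some $\epsilon\in(0,\infty)$.*

*(ii) If $D_1<\infty$, then $\mathfrak B_T-\mathfrak R^*_T=o(T)$ if and only if $\mathcal R=\mathsf{AV@R}_\alpha$ for some $\alpha\in(0,1)$.*

*(iii) There is no such $\mathcal R$ with $\mathfrak B_T-\mathfrak R_T=o(T)$.*

**Proof.** (i) By Proposition 5.1, the relation means that $\mathcal R=\mathcal K_{D_1}$ on simple variables, and hence on bounded ones. The case $D_1=\infty$ is impossible, because $\varphi(u)\le(1-u)\Psi(0,\theta)+u\Psi(1,\theta)$ for all $\theta$ implies $\varphi(0+)=0$.

(ii) Sufficiency is contained in Proposition 4.2. If $D_1<r<D_\infty$, a Bernoulli cost with mean $e^{-r}$ has $\mathcal K_{D_1}(c)<1=\mathcal K_{D_\infty}(c)$. So the relation forces $D_1=D_\infty=:\ln b$. There are then $\zeta^n\in\mathfrak A$ with values in $[0,b]$ and $\mathbb E[\zeta^n\ln(b/\zeta^n)]\to0$. Their laws converge to the law on $\{0,b\}$ with mean one. Coupling them comonotonically with $Y$ in (2.2) gives $\mathcal R(Y)\ge\mathsf{AV@R}_{1/b}(Y)$. The reverse inequality is (2.3).

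(iii) By (3.4), the relation implies those in (i) and (ii). The first gives $D_1<\infty=D_\infty$, and the second gives $D_1=D_\infty$. $\square$

**Example 5.1.** Let $c_t$ equal $1$ with probability $1/4$ and $0$ otherwise. For $r\le\ln4$, the number $\mathcal E(r)$ is the root $q\ge1/4$ of
$$
q\ln(4q)+(1-q)\ln\big(4(1-q)/3\big)=r.
$$
Proposition 5.1 gives the limits in Table 1.

| Risk measure | $\mathfrak R_T/T$ | $\lim\mathfrak R^*_T/T$ | $\lim\mathfrak B_T/T$ |
|---|---|---|---|
| $\mathsf{AV@R}_{1/2}$ | 0.500 | 0.811 | 0.811 |
| $\frac12\mathbb E+\frac12\mathsf{AV@R}_{1/2}$ | 0.375 | 0.488 | 0.679 |
| $\mathcal K_{0.01}$ | 0.313 | 0.313 | 1 |

*Table 1: Nested risk, best path bound and best tuning of (3.2), per stage.*

The parameters suggested in [6], which are the minimizers in the dynamic programming equations, can be much worse than the best tuning. Take $\mathsf{AV@R}_{1/2}$ and the exact value functions $V_t=(T+1-t)/2$, so that $\theta_t=V_{t+1}$. The errors $e_t=\mathfrak v_t-V_t$ satisfy
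$$
e_t=2[c_t+e_{t+1}]_+-\tfrac12 .
$$
Thus $e_t\ge-\frac12$ and $e_t-\frac12\ge2(e_{t+1}-\frac12)$. Since $e_T=\frac32$ with probability $\frac14$, we obtain $\mathbb E[\mathfrak v_1]\ge2^{T-3}$, although $Z\le T$. So the SOC formulation does not by itself exclude an exponential bias. $\square$

## 6 Concluding remarks

The Jensen gap of [6] has three parts. The first comes from the choice of the parameters and can be exponential in the horizon. The second comes from the form of the recursion. It vanishes for AV@R, and it is removed by (4.1) and (4.6) in the other two examples. The third is the increase in nested risk that early information can cause, and no distribution-free bound avoids it.

These results concern bias. The optimal statistics can have a large variance, and we have not studied the sample sizes they require. Our lower bounds also do not apply to methods whose validity relies on known conditional distributions, such as those of [3, 16].

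## 7 Appendix

We prove Proposition 3.2. Put $\varepsilon_n=\mathbb E_P|Z-Z^n|$, and let $u$ be the infimum in part (i).

### 7.1 A continuity estimate

For every $\eta>0$ there is a constant $L$ such that, for all $Q$ and $n$,
$$
|\mathfrak R_Q(Z)-\mathfrak R_Q(Z^n)|\le\eta+L\,\mathbb E_Q|Z-Z^n|. \tag{7.1}
$$
By subadditivity and monotonicity, the left side is at most $\mathfrak R_Q(|Z-Z^n|)$. Let $C$ bound all $|Z-Z^n|$. For $h>0$ choose $\theta$ with $\Psi(0,\theta)\le h$. By convexity, $\Psi(z,\theta)\le h+L_hz$ on $[0,C]$ for some $L_h\ge1$. Hence $\mathcal R(Y)\le h+L_h\mathbb E Y$ whenever $0\le Y\le C$. Apply this conditionally at stages $t=1,\dots,T$, with $h_t=\eta/(TL_{h_1}\cdots L_{h_{t-1}})$. This gives (7.1).

### 7.2 The upper bound

Let $G^n$ be an optimal path bound for $Z^n$ on the tree of cells. We first check that $\mathbb E_Q[G^n]\ge\mathfrak R_Q(Z^n)$ for every $Q$.

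Let $W_t$ be the nested risk process of $Z^n$ under $Q$, for the filtration of the data. Let $s_t$ be $W_{t+1}$ rounded down to a grid of mesh $h$. The cells and these signals form a model $M$ with $\mathcal G_t\subset\sigma(\xi_{[t]})$. By (2.1) and the tower property,
$$
\mathcal R(W_{t+1}|\mathcal G_{t-1})\ge\mathbb E_Q[W_t|\mathcal G_{t-1}]\ge W_t-h .
$$
Backward induction gives $\mathbb E_Q[G^n]\ge\mathfrak R^M\ge\mathfrak R_Q(Z^n)-Th$, and we let $h\to0$.

By (7.1), the function $G^n+\eta+L|Z-Z^n|$ is admissible in (i). Therefore $u\le\mathfrak R^*(Z^n)+\eta+L\varepsilon_n$, and so $u\le\liminf_n\mathfrak R^*(Z^n)$.

### 7.3 The lower bounds

Fix $n$. Let $M$ be a model $(i_t,s_t)$ in which the cells $i_t$ have their reference law and $\mathfrak R^M\ge\mathfrak R^*(Z^n)-\eta$. Fix an integer $m$. For every stage $t$, index $j\le m$, cell $i$ and signal value $s$, draw independently a point $x_{t,j,i,s}$ from $P_t$ conditioned on cell $i$. Since $P_t$ is nonatomic, the points of each stage are almost surely distinct.

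Given these points, define a simple law $\mathbf Q$ as follows. Draw $j$ uniformly, run $M$ independently of $j$, and output $\xi_t=x_{t,j,i_t,s_t}$. Under $\mathbf Q$, the history $\xi_{[t]}$ generates $\sigma(j,i_{[t]},s_{[t]})$. As $j$ is independent of the model, $\mathfrak R_{\mathbf Q}(Z^n)=\mathfrak R^M$. By (7.1),
$$
\mathfrak R_{\mathbf Q}(Z)\ge\mathfrak R^*(Z^n)-2\eta-L\,\mathbb E_{\mathbf Q}|Z-Z^n|. \tag{7.2}
$$

The average of $\mathbf Q$ over the random points is $P$. Averaging (7.2) shows that every admissible $G$ satisfies $\mathbb E_P[G]\ge\mathfrak R^*(Z^n)-2\eta-L\varepsilon_n$. Hence $u\ge\limsup_n\mathfrak R^*(Z^n)$. This proves the existence of the limit and part (i).

For (ii), draw $S$ independent paths from $\mathbf Q$. Their indices $j$ are distinct with probability at least $1-S^2/m$. Conditionally on this event, and after averaging over the points, the paths have law $P^S$. By Markov's inequality, the last term of (7.2) exceeds $\eta$ in absolute value with probability at most $L\varepsilon_n/\eta$. The validity of $U$ under $\mathbf Q$ therefore gives
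$$
P^S\{U\ge\mathfrak R^*(Z^n)-3\eta\}\ge1-\beta-S^2/m-L\varepsilon_n/\eta .
$$
Letting $m\to\infty$, then $n\to\infty$, and finally $\eta\to0$ proves (ii). $\square$
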